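# Gaussian Approximation of Top-$k$ Retrieval Under Independent Token Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study TF-IDF retrieval among $m+1$ documents when query tokens are erased independently. Ghasvarianjahromi et al. showed that, for fixed $m$ and under regularity conditions, the probability that the correct document ranks first is asymptotically a Gaussian orthant probability. We approximate the law of the set of documents that outrank it. Suppose that every score margin has positive variance and that no token moves a margin by more than $\delta$ standard deviations. Then, for every covariance matrix, the Gaussian approximation errors summed over all sets of fewer than $k$ documents total at most $Ck^2\delta\log^{3/2}(em)\log(2+1/\delta)$. The same bound follows for the Top-$k$ error probability.

After a saddlepoint correction of the thresholds, the sum is at most $C\eta\widetilde P_e$, provided that $\eta$ is below an absolute constant. Here $\widetilde P_e$ is the corrected Gaussian Top-1 error probability and $\eta\asymp k^2\delta\log(em)\sqrt{\log(em/\widetilde P_e)}\log(2+1/\delta)$. For fixed $k$ and general Bernoulli margins, no approximation based only on the covariance and the marginal laws can improve the order of this relative bound by more than its last logarithm.

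**Index Terms:** Information retrieval, token erasure, Top-$k$ error, high-dimensional central limit theorem, total variation.

## I. Introduction

A retrieval-augmented system usually passes several documents to its generator. When part of the query is lost, it therefore matters whether the correct document stays among the first $k$, and which documents displace it. The corpus is often much larger than the query, so the covariance matrix of the scores is typically singular.

In this paper, we approximate the law of the set of displacing documents, in total variation over all sets of fewer than $k$ elements. The bounds are non-asymptotic, depend logarithmically on the corpus size, and allow arbitrary correlations.

The problem belongs to the theory of high-dimensional central limit theorems. For sums of $K$ independent vectors, approximation over rectangles was sharpened in [3]–[6]. Chernozhukov, Chetverikov, Kato and Koike [7] then proved the optimal bound $C\delta\log^{3/2}(em)$ for standardized summands bounded by $\delta$ and arbitrary covariance. Chernozhukov and Chetverikov [8] deduced relative approximations for the probability $P$ of leaving a rectangle. When $\delta\asymp K^{-1/2}$, these are accurate for $\log(m/P)=o(K^{1/3})$.

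For $k\ge2$, Top-$k$ success is a nonconvex union of $\sum_{r<k}\binom mr$ orthants, and applying a rectangle bound to each one multiplies the error by their number. The $k$th largest coordinate is studied in [9], [10]. The approximation bounds known to us for it, without covariance restrictions, have order $K^{-1/4}$ up to logarithms and powers of $k$. They also do not identify the coordinates that exceed the threshold.

The retrieval model is due to Ghasvarianjahromi, Barr, Yakimenka and Kliewer [1], who extended the two-document analysis of [2]. Their main theorem treats $k=1$ and fixed $m$, and states that the absolute error of the Gaussian approximation tends to zero.

Theorem 1 below extends that result to every $k$ and $m$. When $\delta\asymp K^{-1/2}$, the errors of all the orthants together are $O(k^2K^{-1/2}\log^{3/2}(em)\log K)$. For the single orthant $k=1$, the bound of [7] is better by one logarithm. Theorem 2 measures the total error relative to the Top-1 error probability. For $\delta\asymp K^{-1/2}$, fixed $k$ and polynomial $m$, it remains accurate down to error probabilities $\exp(-o(K/\log^4K))$. Theorem 3 is a converse.

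The proof uses several existing ideas:

- The corrected thresholds are the signed roots of saddlepoint theory [11]; see [12] for approximations in fixed dimension.
- Random thinning of constraints goes back to Clarkson and Shor [13] and appears for Gaussian order statistics in [9].
- Gaussian estimates on faces of polyhedra follow Nazarov [14] and [3], [7]. Logistic random thresholds are also used in [7].
- We use the boundary estimate of [5], the replication device of [8], and a variational formula of the type introduced in [15].

The main additional steps are a bound that sums over all cells at once (Lemma 3) and a one-sided stability property of the smoothed cells (Lemma 4).

Section II states the model, and Section III defines the two Gaussian approximations. Section IV contains the results, and Section V concludes. Four lemmas are proved in the appendices.

## II. Problem Statement

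### A. Notation & Terminology

The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute in all proofs. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, $\mathbf e_j$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $\partial_a$ for the derivative along $a$. Vector inequalities are coordinatewise, and $\preceq$ is the semidefinite order.

For a correlation matrix $R$, let $R_j=R\mathbf e_j$, $|a|_R^2=a^\top Ra$ and $\Delta_R=\sum_{j,l}R_{jl}\partial_j\partial_l$. Put $L=\log(em)$ and $S(y)=\{j:y_j>0\}$.

For random subsets of $[m]=\{1,\dots,m\}$, define
$$d_k(\mathsf S,\mathsf S')=\sum_{|S|<k}\bigl|\Pr(\mathsf S=S)-\Pr(\mathsf S'=S)\bigr|.$$
A *$k$-test* is a function $J$ on subsets of $[m]$ with $|J|\le1$ and $J(S)=0$ for $|S|\ge k$. Thus $d_k$ is the maximum of $|\mathbb EJ(\mathsf S)-\mathbb EJ(\mathsf S')|$ over all $k$-tests.

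### B. System Model

As in [1], we condition on a query with $K$ active coordinates and term frequencies $v_{q,i}$. Coordinate $i$ is sent $r_i$ times and survives with probability $p_i=1-\epsilon^{r_i}$. The survival indicators $e_i$ are independent. With IDF weights $\zeta_i$, documents are ranked by increasing score
$$\hat s_j=\sum_{i=1}^K\zeta_i^2(e_iv_{q,i}-v_{d_j,i})^2 .$$
Give index $0$ to the document that is retrieved without erasures. The margins of its $m$ competitors are
$$\hat\Delta_j=\hat s_j-\hat s_0=\sum_{i=1}^K(C_{j,i}+e_i\delta_{j,i}),\tag{1}$$
where $C_{j,i}=\zeta_i^2(v_{d_j,i}^2-v_{d_0,i}^2)$ and $\delta_{j,i}=2\zeta_i^2v_{q,i}(v_{d_0,i}-v_{d_j,i})$. Let $\mu$ and $\Sigma$ be their mean vector and covariance matrix. We assume that $\Sigma_{jj}>0$ for all $j$.

Let $\mathsf S$ be the set of competitors ranked above document $0$. Under any tie-breaking rule,
$$\{j:\hat\Delta_j<0\}\subseteq\mathsf S\subseteq\{j:\hat\Delta_j\le0\}.$$
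The Top-$k$ error probability is $P_e^{(k)}=\Pr(|\mathsf S|\ge k)$, and $P_e=P_e^{(1)}$.

## III. Analysis

### A. Standardized Margins

Put
$$W_j=\frac{\mu_j-\hat\Delta_j}{\sqrt{\Sigma_{jj}}},\qquad t_j=\frac{\mu_j}{\sqrt{\Sigma_{jj}}},\qquad\delta=\max_{i,j}\frac{|\delta_{j,i}|}{\sqrt{\Sigma_{jj}}}.$$
Then $W=\sum_iX_i$, where the $X_i$ are independent and centered, $\|X_i\|_\infty\le\delta$, and $R=\operatorname{Cov}(W)$ has unit diagonal. Theorems 1 and 2 use only these properties, so they hold for every such sum and every $t\in\mathbb R^m$.

Up to ties, $\mathsf S=S(W-t)$. Let $Z\sim\mathcal N(0,R)$ be independent of $W$. The Gaussian model of [1] replaces $\mathsf S$ by $S(Z-t)$.

### B. Corrected Thresholds

Let $\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot W}$ and $\Lambda_j(\lambda)=\Lambda(\lambda\mathbf e_j)$. Define
$$\varrho_j(r)=\operatorname{sgn}(r)\sqrt{2\sup_\lambda\{\lambda r-\Lambda_j(\lambda)\}},\qquad z_j=\varrho_j(t_j).$$
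Computing $z_j$ takes one scalar concave maximization. The corrected Gaussian model is
$$\widetilde{\mathsf S}=\{j:Z_j>z_j\},\qquad\widetilde P_e=\Pr(\widetilde{\mathsf S}\ne\emptyset).$$

Tilting by $e^{\theta\cdot W}$ preserves independence and changes the law of each summand by a factor between $e^{-2\delta\|\theta\|_1}$ and $e^{2\delta\|\theta\|_1}$. Hence, for $\|\theta\|_1\le1/\delta$,
$$e^{-2\delta\|\theta\|_1}R\preceq\nabla^2\Lambda(\theta)\preceq e^{2\delta\|\theta\|_1}R.\tag{2}$$
Expanding the cumulants of each summand into central moments and applying Cauchy–Schwarz gives, for $r=3,4$,
$$|\nabla^r\Lambda(\theta)[a_1,\dots,a_r]|\le C\delta^{r-2}\|a_1\|_1\cdots\|a_{r-2}\|_1\,|a_{r-1}|_R|a_r|_R.\tag{3}$$

At $r=\Lambda_j'(\lambda)$ we have $\varrho_j(r)^2=2\int_0^\lambda u\Lambda_j''(u)\,du$ and $\varrho_j'(r)=\lambda/\varrho_j(r)$. By (2), there is therefore an absolute $c_1>0$ such that
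$$\varrho_j'(r)=1+O(\delta|r|)\in[1/2,2]\qquad\text{for }|r|\le c_1/\delta.\tag{4}$$

## IV. Theoretical Results

### A. Preliminaries

For a level $z\ge0$ and an integer $k\ge1$, put
$$x=\sqrt{L+z^2},\qquad\eta=k^2\delta xL\log(2+1/\delta).\tag{5}$$
The lemmas use the following conditions. The first two are removed in the proof of the theorems.

**Assumption 1.** The matrix $R$ is nonsingular, and $|t_j|\le c_1/\delta$ for all $j$. Either $z=0$ or $0<z\le\min_jz_j$. Finally, $\eta\le2c_0$, where $c_0$ is a small absolute constant chosen last.

We interpolate between $W$ and $Z$ while moving the thresholds. For $0\le\tau\le1$, let
$$\beta=\sqrt{1-\tau},\qquad Y_\tau=\beta W+\sqrt\tau Z,\qquad\Lambda_{j\tau}(\lambda)=\Lambda_j(\beta\lambda)+\tau\lambda^2/2.$$
Define $\lambda_j=\lambda_j(\tau)\ge0$ and $\ell_j=\ell_j(\tau)$ by
$$\ell_j=\Lambda_{j\tau}'(\lambda_j),\qquad\lambda_j\ell_j-\Lambda_{j\tau}(\lambda_j)=\int_0^{\lambda_j}u\Lambda_{j\tau}''(u)\,du=\frac{z^2}2.\tag{6}$$
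By (2), $0.9z\le\lambda_j\le1.1z$. Differentiating (6) in $\tau$ gives
$$2\ell_j'(\tau)=\lambda_j-\Lambda_j'(\beta\lambda_j)/\beta=O(\delta z^2).\tag{7}$$
If $z=0$, then $\lambda_j=\ell_j=0$ and (7) is trivial. Set
$$s=t-\ell(0),\qquad t(\tau)=\ell(\tau)+s,\qquad\Pi_\tau=\Pr(Y_\tau\not\le t(\tau))+\bar\Phi(z).$$
Then $t(0)=t$ and $t(1)=z\mathbf 1+s$. Since $\varrho_j(\ell_j(0))=z$, we have $s\ge0$ whenever $z>0$.

**Lemma 1 (Displacement of thresholds).** *Let $Y=Y_\tau$, $t'\in\mathbb R^m$, $a\ge\delta$, $T\subseteq[m]$ and $\Pi\ge\max\{\Pr(Y\not\le t'),\bar\Phi(z)\}$. Then*
$$\Pr(Y\not\le t'-a\mathbf 1)\le e^{Cxa}\Pi,\qquad\Pr\Bigl(\bigl|\max_{j\in T}(Y_j-t_j')\bigr|\le a\Bigr)\le Cxae^{Cxa}\Pi.\tag{8}$$
*If $\{j:Y_j>t_j'+a\}\subseteq\mathsf S'\subseteq\{j:Y_j\ge t_j'-a\}$, then*
$$d_k(\mathsf S',S(Y-t'))\le Ckxae^{Cxa}\Pi.\tag{9}$$
*If $y$ is independent of $Y$ and $\mathbb Ee^{\|y\|_\infty/h'}\le e^{O(L)}$ for some $h'\in[\delta,2k\delta]$, then*
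$$\mathbb Ee^{Cx\|y\|_\infty}=O(1),\qquad d_k(S(Y-t'-y),S(Y-t'))\le Ckh'xL\,\Pi.\tag{10}$$

*Proof.* See Appendix A. ∎

Tilting toward competitor $j$ changes the $j$th column of the covariance. We record this change by
$$v^j=R_j-\nabla^2\Lambda(\beta\lambda_j\mathbf e_j)\mathbf e_j,\qquad\rho^j=R_j-\beta^2v^j,$$
$$\omega_j=\frac{v_j^j}{\rho_j^j},\qquad n^j=\frac{v^j-v_j^jR_j}{\rho_j^j}.$$
Here $\rho_j^j=\Lambda_{j\tau}''(\lambda_j)\in[1/2,2]$. Direct substitution gives $v^j=n^j+\omega_j\rho^j$ and $n_j^j=0$.

**Lemma 2 (Cancellation between competitors).** *For all $j,l$ and $a\in\mathbb R^m$,*
$$|\omega_j|\le C\delta z,\qquad|a\cdot n^j|\le C\delta z|a|_R,\qquad|n_l^j+n_j^l|\le C\delta z(1-R_{jl}).$$

*Proof.* See Appendix B. ∎

We next describe the boundary between the Gaussian cells $S$ and $S\cup\{j\}$. For $j\notin S$ and $b\in\mathbb R^m$, let
$$q_{jS}(b)=\Pr\bigl(S(Z-b)\setminus\{j\}=S\mid Z_j=b_j\bigr),\qquad g_{jS}(b)=\phi(b_j)q_{jS}(b).$$
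Since $Z-R_jZ_j$ is independent of $Z_j$, the function $q_{jS}$ is constant along $R_j$. Therefore
$$\partial_{R_j}g_{jS}=-b_jg_{jS}.\tag{11}$$

Fix $\tau>0$ and a $k$-test $J$, and write $J_{jS}=J(S\cup\{j\})-J(S)$. Put $\alpha=z\sqrt\tau$, $\alpha_j=\lambda_j\sqrt\tau$ and $\nu=\sqrt{L+\alpha^2}$. Define
$$\mathcal A_{jS}=g_{jS}\bigl(|\nabla\log g_{jS}+\alpha_j\mathbf e_j|_R^2-\Delta_R\log g_{jS}\bigr),\qquad\Theta_j=e^{\alpha_j^2/2-\alpha_jb_j-|b_j-\alpha_j|}.$$
Note that $\phi(b_j)\le\Theta_j$. With $\sum'$ denoting the sum over all pairs $(j,S)$ with $j\notin S$ and $|S|<k$, let
$$\mathcal G=\sum\nolimits'g_{jS},\qquad\mathcal A=\sum\nolimits'\mathcal A_{jS},\qquad\mathcal B=\sum\nolimits'J_{jS}\,\partial_{n^j}g_{jS}.$$
Finally, let $\mathsf T$ be an independent random set obtained as follows. A fair coin selects one of the rates $1/(k+1)$ and $1/(2k+2)$, and each index is then retained independently at that rate.

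**Lemma 3 (Sum over Gaussian cells).** *For every $b\in\mathbb R^m$,*
$$kL\,\mathcal G+\mathcal A+\frac{\sqrt\tau}\delta|\mathcal B|\le Ck^2L\,\mathcal R,$$
*where*
$$\mathcal R(b)=\nu\Pr\Bigl(0<\max_{j\in\mathsf T}(Z_j-b_j)\le\frac1\nu\Bigr)+\frac1m\sum_{j=1}^m\Theta_j(b).$$

*Proof.* See Appendix C. ∎

To permit Taylor expansion, we randomize the thresholds. Let $h=k\delta$, and let $\gamma_1,\dots,\gamma_m$ be independent, and independent of everything else, with distribution function $\sigma(r)=1/(1+e^{-r})$. The function $\Psi(y)=\mathbb EJ(S(y-h\gamma))$ satisfies $\partial_j\Psi=\sum_{S\not\ni j}J_{jS}\psi_{jS}$, where
$$\psi_{jS}(y)=\frac1h\prod_{l\in S\cup\{j\}}\sigma(y_l/h)\prod_{l\notin S}\sigma(-y_l/h).$$
Conditioning on $Z$ or on $\gamma$ gives two expressions for the same function:
$$f_{jS}(w):=\mathbb E\psi_{jS}(w+\sqrt\tau Z)=\tau^{-1/2}\,\mathbb Eg_{jS}\bigl((h\gamma-w)/\sqrt\tau\bigr).\tag{12}$$

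**Lemma 4 (One-sided stability).** *Let $|S|<k$ and $f=f_{jS}$. Then $f$ is log-concave, and the matrix*
$$M_{jS}=f\bigl[(\nabla\log f-\lambda_j\mathbf e_j)(\nabla\log f-\lambda_j\mathbf e_j)^\top-\nabla^2\log f\bigr]$$
*satisfies $M_{jS}(w+d)\preceq CM_{jS}(w)$ whenever $0\le d\le8\delta\mathbf 1$.*

*Proof.* See Appendix D. ∎

**Lemma 5 (Interpolation).** *Under Assumption 1,*
$$d_k\bigl(S(W-t),S(Z-t(1))\bigr)\le C\eta\,\Pi_1.$$

*Proof.* Let $\tau_0=\delta^2L$ and $p(\tau)=\mathbb E\Psi(Y_\tau-t(\tau))$. For $\tau_0\le\tau<1$, write $w=\beta W-t(\tau)$ and $b^y=(y-w)/\sqrt\tau$. Let $\mathbb E_j$ denote expectation under the tilt $e^{\beta\lambda_jW_j}$.

*Step 1: Averaging Lemma 3.* Fix a deterministic vector $y$. By (6),
$$\mathbb E\Theta_j(b^y)=e^{-z^2/2-\lambda_j(s_j+y_j)}\,\mathbb E_je^{-|b_j^y-\alpha_j|}.$$
The last expectation is $O(\sqrt\tau)$. This is trivial for $\tau\ge1/2$. For smaller $\tau$, the Berry–Esseen theorem and (2) bound the tilted probability that $W_j$ lies in an interval $I$ by $C(|I|+\delta)$, and we sum over intervals of length $\sqrt\tau\ge\delta$. Since $e^{-z^2/2}\le Cx\bar\Phi(z)$,
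$$\mathbb E\Theta_j(b^y)\le Cx\sqrt\tau\,\bar\Phi(z)e^{-\lambda_j(s_j+y_j)}.\tag{13}$$

The first term of $\mathcal R(b^y)$ averages to $\nu$ times the probability that $Y_\tau$ lies in a boundary layer of width $\sqrt\tau/\nu$. This width lies between $\delta/2$ and $1/x$. Both parts of (8), together with (13) and $\lambda_js_j\ge0$, give
$$\mathbb E\mathcal R(b^y)\le Cx\sqrt\tau\,e^{Cx\|y\|_\infty}\Pi_\tau.\tag{14}$$
We have $\mathbb Ee^{\|\gamma\|_\infty/2}\le Cm$. By (10), the exponential factor in (14) therefore has bounded mean for $y=h\gamma$ and for $y^*=h\gamma+4\delta\mathbf 1$.

*Step 2: Approximate integration by parts.* Fix $(j,S)$ with $|S|<k$. Write $f=f_{jS}$ and $\bar W_j=W_j-\Lambda_j'(\beta\lambda_j)$, and set
$$D_{jS}(a)=\mathbb E[\partial_af(w)-\lambda_ja_jf(w)],\qquad\mathcal M_{jS}=\mathbb E\operatorname{tr}\bigl(RM_{jS}(w-4\delta\mathbf 1)\bigr).$$
We claim that
$$\mathbb E[\bar W_jf(w)]=\beta D_{jS}(R_j-v^j)+O(\beta^2\delta\mathcal M_{jS}).\tag{15}$$

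Let $F(u)=e^{-\lambda_ju_j}f(u)$ and $M^*=e^{-\lambda_jw_j}M_{jS}(w-4\delta\mathbf 1)$. By Lemma 4, $\pm\nabla^2F(u)\preceq CM^*$ whenever $\|u-w\|_\infty\le4\delta$. Under the tilt, let $\bar X_i=X_i-\mathbb E_jX_i$, let $X',X''$ be fresh independent copies of $\bar X_i$, and put $w^i=w-\beta\bar X_i$. Taylor expansion at $w^i$ gives
$$\begin{aligned}\mathbb E_j[\bar X_{ij}F(w)]&=\mathbb E_j[X_j'F(w^i+\beta X')]\\&=\beta\,\mathbb E_j[X_j'\partial_{X'}F(w^i)]+O\bigl(\beta^2\delta\,\mathbb E_jM^*[X',X']\bigr),\\\mathbb E_j[X_j'\partial_{X'}F(w)]&=\mathbb E_j[X_j'\partial_{X'}F(w^i+\beta X'')]\\&=\mathbb E_j[X_j'\partial_{X'}F(w^i)]+O\bigl(\beta\delta\,\mathbb E_jM^*[X',X']\bigr).\end{aligned}$$
In the second expansion we used $|\nabla^2F[X',X'']|\le C(M^*[X',X']+M^*[X'',X''])$. The matrix $M^*$ is independent of the copies. The tilted covariances of the summands add up to a matrix that is $\preceq CR$ and has $j$th column $R_j-v^j$. Summing over $i$ and multiplying by $\mathbb Ee^{\lambda_jw_j}$ proves (15).

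The function $\operatorname{tr}(RM_{jS})$ equals $2|\nabla f-\lambda_jf\mathbf e_j|_R^2/f$ plus a term linear in $f$. It is therefore convex in $f$, and (12) and Jensen's inequality give
$$\sum\nolimits'\mathcal M_{jS}\le\tau^{-3/2}\,\mathbb E\mathcal A(b^{y^*}).\tag{16}$$

*Step 3: The derivative.* Gaussian integration by parts, (7) and (15) yield
$$\begin{aligned}2p'(\tau)&=\sum\nolimits'J_{jS}\bigl(D_{jS}(R_j)-\beta^{-1}\mathbb E[\bar W_jf_{jS}(w)]\bigr)\\&=\sum\nolimits'J_{jS}D_{jS}(v^j)+O\Bigl(\delta\sum\nolimits'\mathcal M_{jS}\Bigr).\end{aligned}$$
Let $b=b^{h\gamma}$. By (6), $\sqrt\tau b_j-\tau\lambda_j=s_j+h\gamma_j-\beta\bar W_j$. Hence (11), (12) and (15) give
$$\begin{aligned}\tau^{-1/2}\,\mathbb E[(s_j+h\gamma_j)g_{jS}(b)]&=\tau D_{jS}(R_j)+\beta\,\mathbb E[\bar W_jf_{jS}(w)]\\&=D_{jS}(\rho^j)+O(\delta\mathcal M_{jS}).\end{aligned}$$
Substituting $v^j=n^j+\omega_j\rho^j$ and using (16), we obtain
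$$2p'(\tau)=-\frac{\mathbb E\mathcal B(b)}\tau+\frac1{\sqrt\tau}\sum\nolimits'J_{jS}\omega_j\mathbb E[(s_j+h\gamma_j)g_{jS}(b)]+O\Bigl(\frac{\delta\,\mathbb E\mathcal A(b^{y^*})}{\tau^{3/2}}\Bigr).$$

By Lemma 3 and (14), the first and third terms are $O(k^2\delta xL\Pi_\tau/\tau)$. The middle term vanishes if $z=0$. Otherwise $s\ge0$, and $\sum_Sg_{jS}\le\Theta_j$ bounds its absolute value by
$$\frac{C\delta}{\sqrt\tau}\Bigl(\mathbb E[(L+xh\|\gamma\|_\infty)\mathcal G(b)]+\sum_{j:\,zs_j>4L}zs_j\,\mathbb E\Theta_j(b)\Bigr)\le Ck\delta xL\,\Pi_\tau.$$
Here we used Lemma 3, (13), (14), and $ue^{-0.9u}\le C/m$ for $u>4L$. Thus
$$|p'(\tau)|\le Ck^2\delta xL\,\Pi_\tau/\tau.\tag{17}$$

*Step 4: Integration.* By (10),
$$|p(\tau)-\mathbb EJ(S(Y_\tau-t(\tau)))|\le Ck^2\delta xL\,\Pi_\tau.\tag{18}$$
First apply (17) and (18) with $k=1$ and $J$ the indicator of the empty set. Then $\Pi_\tau\asymp1-p(\tau)+\bar\Phi(z)$, and Grönwall's inequality gives $\Pi_\tau\le C\Pi_1$ on $[\tau_0,1]$. For general $k$, integrating (17) and using (18) now gives
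$$d_k\bigl(S(Y_{\tau_0}-t(\tau_0)),S(Z-t(1))\bigr)\le C\eta\,\Pi_1.$$

It remains to pass from $\tau_0$ to $0$. We have $S(Y_{\tau_0}-t(\tau_0))=S(W-t-y)$, where
$$y=\frac{t(\tau_0)-\sqrt{\tau_0}Z}{\sqrt{1-\tau_0}}-t.$$
By (7) and $|t_j|\le c_1/\delta$, $\|y\|_\infty\le C\delta(L+\sqrt L\|Z\|_\infty)$. Thus (10) applies with $h'=\delta$ and bounds the remaining distance by $Ck\delta xL\Pi_0$. Its case $k=1$ also gives $\Pi_0\le2\Pi_{\tau_0}$, which completes the proof. ∎

### B. Approximation of the Displacing Set

**Theorem 1 (Total variation over Top-$k$ outcomes).** *Assume independent erasures and $\Sigma_{jj}>0$ for all $j$. For all $k,m\ge1$, every covariance matrix and every tie-breaking rule,*
$$\sum_{|S|<k}\bigl|\Pr(\mathsf S=S)-\Pr(S(Z-t)=S)\bigr|\le Ck^2\delta L^{3/2}\log(2+1/\delta).$$

**Theorem 2 (Rare errors).** *In the same setting, let $z=\max\{0,\min_jz_j\}$, and define $x$ and $\eta$ by (5). There is an absolute $c_0>0$ such that, if $\eta\le c_0$, then*
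$$\sum_{|S|<k}\bigl|\Pr(\mathsf S=S)-\Pr(\widetilde{\mathsf S}=S)\bigr|\le C\eta\,\widetilde P_e.$$

In Theorem 2 we have $\bar\Phi(z)\le\widetilde P_e\le me^{-z^2/2}$, so $x^2\asymp\log(em/\widetilde P_e)$.

*Proof of Theorems 1 and 2.* For Theorem 1, take $z=0$. Since $d_k\le2$, we may suppose that $\eta\le c_0$ there as well.

Suppose first that Assumption 1 holds and that $\mathsf S=S(W-t)$. Theorem 1 then follows from Lemma 5, because $t(1)=t$ and $\Pi_1\le3/2$.

For Theorem 2 we must compare the thresholds $z+s_j$ and $z_j$. Put $D_j=z_j^2-z^2\ge0$. Integrating (4) from $\ell_j(0)$ to $t_j$ shows that
$$|z+s_j-z_j|\le C\delta|z_j||z_j-z|\le C\delta D_j.$$
It also shows that every $u$ between $z+s_j$ and $z_j$ satisfies $u^2-z^2\ge D_j/4$.

By (9) with $Y=Z$, moving all thresholds with $D_j\le16L$ costs at most $Ck\delta xL\widetilde P_e$. If $D_j>16L$, then $Z_j$ lies between its two thresholds with probability at most
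$$C\delta D_j\phi(z)e^{-D_j/8}\le C\delta x\bar\Phi(z)/m.$$
Hence $d_k(S(Z-t(1)),\widetilde{\mathsf S})\le Ck\delta xL\widetilde P_e$. In particular $\Pi_1\le C\widetilde P_e$, and Lemma 5 gives the claim.

We now remove the extra conditions. Clip each $t_j$ to $[-c_1/\delta,c_1/\delta]$. By (4), every affected $z_j$ has absolute value at least $c_1/(2\delta)$ before and after clipping, so $z$ is unchanged. By Chernoff's bound, each of the random sets changes with probability at most $2me^{-c/\delta^2}$. This is at most $\delta\bar\Phi(z)$ because $\delta x$ is small.

Finally, let $\xi$ be a vector of independent random signs and put $W^\varepsilon=\sqrt{1-\varepsilon^2}\,W+\varepsilon\xi$. For small $\varepsilon>0$, this sum satisfies Assumption 1. As $\varepsilon\to0$, its corrected thresholds and its Gaussian cell probabilities converge to those of $W$. Since $W$ is bounded, $\|W^\varepsilon-W\|_\infty\le\delta$ surely for small $\varepsilon$. Thus (9), with $Y=W^\varepsilon$ and $a=\delta$, compares $\mathsf S$ with $S(W^\varepsilon-t)$ under any tie-breaking rule. By the case already proved, we may take $\Pi=1$ for Theorem 1 and $\Pi=C\widetilde P_e$ for Theorem 2. The cost $Ck\delta x\Pi$ is within the stated bounds. ∎

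The theorems have three direct consequences.

1. *Top-$k$ error.* The bound of Theorem 1 applies to $|P_e^{(k)}-\Pr(|S(Z-t)|\ge k)|$. If $\eta\le c_0$, then also $|P_e^{(k)}-\Pr(|\widetilde{\mathsf S}|\ge k)|\le C\eta\widetilde P_e$. This last error is relative to the Top-1 error probability, not to $P_e^{(k)}$.

2. *Law given an error.* If $\eta$ is sufficiently small, the term $S=\emptyset$ gives $P_e=\widetilde P_e(1+O(\eta))$, and therefore
$$\sum_{1\le|S|<k}\bigl|\Pr(\mathsf S=S\mid\mathsf S\ne\emptyset)-\Pr(\widetilde{\mathsf S}=S\mid\widetilde{\mathsf S}\ne\emptyset)\bigr|\le C\eta.$$

3. *The theorem of [1].* For fixed $m$, conditions (A2) and (A3) of [1] bound $\delta^2$ by a constant times $\max_iv_{q,i}^2/\sum_{i:\,r_i\le r_0}v_{q,i}^2$. This tends to zero by their conditions (A1) and (A4). Theorem 1 with $k=1$ thus contains [1, Theorem 1].

### C. Converse

The examples below have the form (1). We do not require their coefficients to arise from a particular TF-IDF corpus.

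**Theorem 3 (Limit of covariance and marginal information).** *There is an absolute $c>0$ with the following property. Let $N,r,D$ be positive integers with $4\mid N$ and $\sqrt{rN}\le D\le cN$. There are two systems of the form (1), with $K=N+4r$, $m=3^r$ and $p_i=3/4$, that have the same covariance matrix and the same law for each margin. With $x$ as in Theorem 2, they satisfy $\delta\asymp K^{-1/2}$ and $x\asymp D/\sqrt N$, and their error probabilities obey*
$$P_e^+\ge(1+c\,\delta xL)P_e^->0.$$

*Proof.* Let $U\sim\operatorname{Bin}(N,1/4)$ count the erasures among $N$ tokens. Let $\xi_{a0},\dots,\xi_{a3}$, for $1\le a\le r$, be the remaining erasure indicators. For $j=(j_1,\dots,j_r)\in\{1,2,3\}^r$, set
$$\hat\Delta_j^\pm=\frac N4+D-\frac12-U\mp\sum_{a=1}^r(\xi_{aj_a}-\xi_{a0}).$$
The last sum is symmetric and independent of $U$, so the marginal laws and the covariances agree. For small $c$ we have $r\le D/2$. The orders of $\delta$ and $x$ then follow from (4), and $\delta xL\asymp rD/N$.

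An error occurs exactly when $U+\sum_aB_a^\pm\ge N/4+D$, where
$$B_a^+=\max_{1\le i\le3}\xi_{ai}-\xi_{a0},\qquad B_a^-=\xi_{a0}-\min_{1\le i\le3}\xi_{ai}.$$
The values $1$ and $-1$ have probabilities $111/256$ and $27/256$ for $B^+$, and $63/256$ and $3/256$ for $B^-$. Hence, for every integer $u$,
$$\Pr(U+B^+\ge u)-\Pr(U+B^-\ge u)=\tfrac3{16}\Pr(U=u-1)-\tfrac3{32}\Pr(U=u).$$
For $i\ge N/4+D/2$, we have $\Pr(U=i+1)\le(1-\frac{2D}{3N})\Pr(U=i)$. So if $u-1\ge N/4+D/2$, the difference is at least
$$\tfrac3{32}\Pr(U=u-1)\ge\frac D{16N}\Pr(U\ge u-1)\ge\frac D{16N}\Pr(U+B^-\ge u).$$
Replace the $B_a^-$ by $B_a^+$ one at a time, conditioning on the other groups. The condition on $u$ always holds because $r\le D/2$. Therefore $P_e^+\ge(1+D/(16N))^rP_e^-$. ∎

An approximation based only on the covariance and the marginal laws assigns one value to both systems. Its relative error is thus at least $c\min\{1,\delta xL\}$ for one of them. For fixed $k$, Theorem 2 is therefore optimal up to the factor $\log(2+1/\delta)$.

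Some growth in $k$ is also necessary. For $4\le k\le\sqrt N$ and large $N$, take $m=k-1$ and $\hat\Delta_j=N/4+j/2+1/4-U$. For every even $j<m$, the set $\{1,\dots,j\}$ has probability zero, whereas both Gaussian models give it probability of order $N^{-1/2}$. Hence $d_k\ge ck\delta$ in this example.

## V. Conclusion

Under independent erasures with small individual token effects, the Gaussian model predicts which documents displace the correct one, and with it the Top-$k$ error probability, for arbitrary covariance. With corrected thresholds, the prediction remains accurate conditionally on a rare error, as long as $\eta$ is small. Two gaps remain. Our upper bounds are quadratic in $k$ while the lower bound is linear, and we do not know whether the factor $\log(2+1/\delta)$ can be removed for $k\ge2$.

## Appendix A: Proof of Lemma 1

We use the following case of [5, Lemma 2.1]. If $V\in\mathbb R^d$ is a sum of independent centered vectors bounded by $\delta$ in maximum norm, and its coordinates have unit variance, then for all $u\in\mathbb R^d$ and $a>0$,
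$$\Pr(V\le u+a\mathbf 1)-\Pr(V\le u-a\mathbf 1)\le C(a+\delta)\sqrt{\log(ed)}.\tag{19}$$
This also applies to concatenated independent copies of a subvector of $Y_\tau$. Indeed, $Z$ is a weak limit of normalized sums of independent copies of $W$.

Let $P_1\le P_2$ be the probabilities that $\max_{j\in T}(Y_j-t_j')$ exceeds $a$ and $-a$, respectively. Put $\bar P=\max\{P_2,\bar\Phi(z)\}$ and $N=\lceil1/(2\bar P)\rceil$. Following [8], apply (19) to $N$ copies:
$$\frac N2(P_2-P_1)\le(1-P_1)^N-(1-P_2)^N\le Ca\sqrt{\log(emN)}\le Cax.$$
Hence $P_2-P_1\le Cax\max\{P_2,\bar\Phi(z)\}$ for every threshold vector. Iterating with $T=[m]$ in steps of size $\delta$ proves the first part of (8). One further application, with width $2a$, proves the second.

For (9), a $k$-test can distinguish the two sets only on the following event: fewer than $k$ indices have $Y_l-t_l'>a$, and some index $j$ has $|Y_j-t_j'|\le a$. Retain each index independently with probability $1/(k+1)$. On this event, with conditional probability at least $1/(e(k+1))$, the retained set $T$ contains $j$ and none of the indices with $Y_l-t_l'>a$. In that case $|\max_{l\in T}(Y_l-t_l')|\le a$. Averaging (8) over $T$ proves (9).

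For (10), put $a=\delta+\|y\|_\infty$. Markov's inequality gives $\Pr(a>h'(CL+r))\le e^{-r}$ for $r\ge0$. Since $h'xL$ is small, $\mathbb Ee^{Cxa}=O(1)$ and $\mathbb E[ae^{Cxa}]=O(h'L)$. Now apply (9) conditionally on $y$. ∎

## Appendix B: Proof of Lemma 2

All the quantities vanish if $z=0$, so let $z>0$. We have
$$a\cdot v^j=-\int_0^{\beta\lambda_j}\nabla^3\Lambda(r\mathbf e_j)[\mathbf e_j,\mathbf e_j,a]\,dr.\tag{20}$$
By (3), $|a\cdot v^j|\le C\delta z|a|_R$. This gives the first two bounds.

Let $a=\mathbf e_j-\mathbf e_l$ and $d=|a|_R$, so that $d^2=2(1-R_{jl})$. Changing first the coordinate and then the tilt, (2) and (3) give $|\Lambda_{j\tau}''(r)-\Lambda_{l\tau}''(r)|\le Cd$ for $0\le r\le2z$. Then (6) and (3) yield
$$|\lambda_j-\lambda_l|\le Czd,\qquad|\rho_j^j-\rho_l^l|\le Cd.\tag{21}$$

Now compare (20) for $j$ and for $l$. There are three differences:

- Changing the arguments alters the integrand by $\nabla^3\Lambda[\mathbf e_j+\mathbf e_l,a,a]=O(\delta d^2)$.
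- Changing the tilt alters it by $O(r\delta^2d^2)$, by the fourth-order case of (3).
- Changing the upper limit alters the integral by $O(\delta d\cdot zd)$.

Thus $|a\cdot(v^j-v^l)|\le C\delta zd^2$, and
$$\rho_j^jn_l^j+\rho_l^ln_j^l=-a\cdot(v^j-v^l)+(v_j^j+v_l^l)\frac{d^2}2=O(\delta zd^2).$$
Finally, $|n_l^j|=|a\cdot n^j|\le C\delta zd$. By (21), replacing $\rho_j^j$ with $\rho_l^l$ in the last display costs $O(\delta zd^2)$. This proves the third bound. ∎

## Appendix C: Proof of Lemma 3

Write $Z_j=u_j\cdot\xi$, where $\xi\sim\mathcal N(0,I_m)$ and $u_j=R^{1/2}\mathbf e_j$.

*Step 1: A single boundary.* The function $y\mapsto q_{jS}(b+R^{1/2}y)$ is the Gaussian measure of $\mathcal K+y$, where $\mathcal K$ is a convex set invariant under translation along $u_j$. At $y=0$, its logarithm has gradient $-\mathbb E[\xi\mid\mathcal K]$, which is orthogonal to $u_j$, and Hessian $\operatorname{Cov}(\xi\mid\mathcal K)-I$. The Hessian is negative semidefinite, because marginals of log-concave functions are log-concave [18].

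With $a=\mathbb E[\xi\mid\mathcal K]$, Jensen's inequality gives $e^{|a|^2}\le\mathbb E[e^{a\cdot\xi}\mid\mathcal K]\le e^{|a|^2/2}/q_{jS}$. Hence
$$|\nabla\log q_{jS}|_R^2\le2\log(1/q_{jS}),\qquad0\le-\Delta_R\log g_{jS}\le m+1,\tag{22}$$
and
$$\begin{aligned}\mathcal A_{jS}&=g_{jS}\bigl[(b_j-\alpha_j)^2+|\nabla\log q_{jS}|_R^2-\Delta_R\log g_{jS}\bigr]\\&=g_{jS}\bigl[(b_j-\alpha_j)^2+b_j^2+2|\nabla\log q_{jS}|_R^2\bigr]-\Delta_Rg_{jS}.\end{aligned}\tag{23}$$
In particular $\mathcal A_{jS}\ge0$. Lemma 2 and $n_j^j=0$ also give
$$\frac{\sqrt\tau}\delta|\mathcal B|\le C\alpha\sum\nolimits'g_{jS}|\nabla\log q_{jS}|_R\le C(\alpha^2\mathcal G+\mathcal A).\tag{24}$$

Suppose that $\alpha>20\sqrt L$ and that $b_l\le\alpha/4$ for some $l$. Then $\Theta_l\ge e^{\alpha^2/10}$. The distribution $(q_{jS})_S$ has entropy at most $m$, so (22) and (23) give $\mathcal A\le Cm(m+\alpha^2)$. Also $\mathcal G\le m$. Since $m^2(m+\alpha^2)\le Ce^{\alpha^2/10}$, the lemma follows from (24). Two cases remain:

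- **Case I:** $\alpha\le20\sqrt L$.
- **Case II:** $\alpha>20\sqrt L$, and $b_j>\alpha/4$ for all $j$.

*Step 2: A single orthant.* Fix a nonempty $T\subseteq[m]$, and let $\mathcal R_T$ be $\mathcal R$ with $\mathsf T$ replaced by $T$. In this step indices range over $T$. Put
$$G=\Pr(Z_j>b_j\text{ for some }j\in T),\qquad g_j=-\partial_jG,\qquad g=\sum_jg_j,$$
$$g_{jl}=\partial_lg_j\ge0\quad(l\ne j),\qquad Q=\sum_{j\ne l}(1-R_{jl})g_{jl}.$$
As in (11), $\partial_{R_j}g_j=-b_jg_j$. Thus $\Delta_RG=\sum_jb_jg_j$ and $\partial_{\mathbf 1}g_j=-b_jg_j+\sum_{l\ne j}(1-R_{jl})g_{jl}$. Since $g=-\partial_{\mathbf 1}G$, it follows that
$$Q=\sum_jb_jg_j-\partial_{\mathbf 1}^2G,\qquad\mathcal C:=\sum_jb_j^2g_j-\Delta_Rg=g+\sum_{j<l}(b_j+b_l)(1-R_{jl})g_{jl}.\tag{25}$$
We claim that, in both cases,
$$\sum_jg_j\bigl(L+(b_j-\alpha_j)^2\bigr)\le CL\mathcal R_T,\qquad\mathcal C\le CL\mathcal R_T,\tag{26}$$
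and that in Case II
$$\alpha Q\le CLg.\tag{27}$$

For $j\ne l$, let $\vartheta_{jl}=\arccos R_{jl}$. Let $p_{jl}$ be the point of $\operatorname{span}(u_j,u_l)$ with $u_j\cdot p_{jl}=b_j$ and $u_l\cdot p_{jl}=b_l$. The face $\{Z_j=b_j,Z_l=b_l\}$ of the polyhedron $\{\xi:Z_i\le b_i,\ i\in T\}$ has Gaussian surface measure
$$H_{jl}=g_{jl}\sin\vartheta_{jl}\le e^{-|p_{jl}|^2/2}.$$
Since $|b_j+b_l|\le2|p_{jl}|\cos(\vartheta_{jl}/2)$,
$$|b_j+b_l|(1-R_{jl})g_{jl}\le|p_{jl}|\,\vartheta_{jl}H_{jl}.\tag{28}$$

Consider the points outside the polyhedron and within distance $1/\nu$ of it. They satisfy $0<\max_{j\in T}(Z_j-b_j)\le1/\nu$. Classify them by the face whose relative interior contains their nearest point. Facet $j$ contributes a prism of height $1/\nu$, whose Gaussian measure is at least $cg_j/\nu$ if $|b_j|\le10\nu$. Face $jl$ contributes its product with a planar sector of angle $\vartheta_{jl}$ and radius $1/\nu$, whose measure is at least $c\vartheta_{jl}H_{jl}/\nu^2$ if $|p_{jl}|\le10\nu$. These sets are disjoint, so
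$$\sum_{|b_j|\le10\nu}g_j+\frac1\nu\sum_{|p_{jl}|\le10\nu}\vartheta_{jl}H_{jl}\le C\mathcal R_T.\tag{29}$$

Put $y_j=b_j-\alpha_j$, so that $\phi(b_j)\le\Theta_je^{-y_j^2/2+|y_j|}$. If $|y_j|>4\sqrt L$, then $g_j(L+y_j^2)\le C\Theta_j/m$. The other indices satisfy $|b_j|\le10\nu$ and are covered by (29). This proves the first part of (26).

Next suppose that $r=|p_{jl}|>10\nu$. Since $|b_j|\le r$, we have $\Theta_j\ge ce^{-0.21r^2}$. The right side of (28) is then at most $Cre^{-r^2/2}\le C\Theta_j/m^2$. Such pairs contribute at most $C\mathcal R_T$ to $\mathcal C$. In Case I, the remaining pairs contribute at most $C\nu^2\mathcal R_T\le CL\mathcal R_T$, by (28) and (29). In Case II they contribute at most $C\alpha Q$. It remains to prove (27).

In Case II, write $G(b+r\mathbf 1)=\bar\Phi(u(r))$. Ehrhard's inequality [16] states that the normal quantile of Gaussian measure is concave under Minkowski combinations of convex sets. Thus $u$ is concave. The union bound gives $u(r)\ge r+\min_jb_j-o(1)$ as $r\to\infty$, so $u'\ge1$ everywhere. At $r=0$ we have $\alpha/8\le u\le\min_jb_j$, because $m\bar\Phi(\alpha/4)\le\bar\Phi(\alpha/8)$. Therefore
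$$g=\phi(u)u'\ge\phi(u),\qquad\partial_{\mathbf 1}^2G=\phi(u)\bigl(u\,u'^2-u''\bigr)\ge ug.$$
By (25), $Q\le\sum_j(b_j-u)g_j$. The indices with $b_j-u\le2L/u$ contribute at most $2Lg/u$. Every other index contributes at most
$$\phi(u)(b_j-u)e^{-u(b_j-u)}\le\frac{Cg}{mu}.$$
This proves (27), and with it (26).

*Step 3: Thinning.* Mark the quantities of Step 2 by a superscript $T$, setting them to zero when an index lies outside $T$ or when $T$ is empty. If $\mathbb E_\kappa$ averages over sets $T$ with retention rate $\kappa$, then
$$\mathbb E_\kappa g_j^T=\kappa\sum_{S\not\ni j}(1-\kappa)^{|S|}g_{jS}.\tag{30}$$
Take $\kappa=1/(k+1)$, so that $(1-\kappa)^{|S|}\ge1/e$ for $|S|<k$. Note that $\mathbb E_\kappa\mathcal R_T+\mathbb E_{\kappa/2}\mathcal R_T=2\mathcal R$. From (26) and (30) we get $\mathcal G\le Ck\mathcal R$.

Since every $\mathcal A_{jS}$ is nonnegative, we may extend the sum defining $\mathcal A$ to all $S$, with weights $e(1-\kappa)^{|S|}$. By (22), (23) and (30),
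$$\mathcal A\le\frac e\kappa\,\mathbb E_\kappa\Bigl[\sum_jg_j^T(b_j-\alpha_j)^2+\mathcal C^T\Bigr]+4e\sum_{j,S}(1-\kappa)^{|S|}g_{jS}\log\frac1{q_{jS}}.$$
The first term is at most $CkL\mathcal R$ by (26). For the second, use $q\log(1/q)\le\sqrt q$ when $q<e^{-2(|S|+1)L}$ to obtain
$$q_{jS}\log(1/q_{jS})\le2(|S|+1)Lq_{jS}+e^{-(|S|+1)L}.$$
Moreover,
$$(|S|+1)(1-\kappa)^{|S|}\le Ck(1-\kappa/2)^{|S|},\qquad\sum_Se^{-(|S|+1)L}\le\frac1m.$$
By (30) at rate $\kappa/2$, the second term is at most
$$Ck^2L\,\mathbb E_{\kappa/2}g^T+\frac Cm\sum_j\Theta_j\le Ck^2L\mathcal R.$$

In Case I, (24) now gives the bound on $\mathcal B$. In Case II, put $G_J(b)=\mathbb EJ(S(Z-b))$. Then $-\partial_jG_J=\sum_SJ_{jS}g_{jS}$, and $n_j^j=0$ gives
$$\mathcal B=-\sum_{j<l}(n_l^j+n_j^l)\,\partial_j\partial_lG_J.$$
The mixed derivative equals the density of $(Z_j,Z_l)$ at $(b_j,b_l)$ times the conditional mean of a second difference of $J$. That difference has absolute value at most $4$, and it vanishes unless fewer than $k$ of the other coordinates exceed their thresholds. Retaining $j$ and $l$ and discarding those coordinates has probability at least $\kappa^2/e$. Hence $|\partial_j\partial_lG_J|\le4e\kappa^{-2}\mathbb E_\kappa g_{jl}^T$. Lemma 2, (26) and (27) yield
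$$\frac{\sqrt\tau}\delta|\mathcal B|\le Ck^2\,\mathbb E_\kappa[\alpha Q^T]\le Ck^2L\mathcal R.\qquad∎$$

## Appendix D: Proof of Lemma 4

Write $V=-\log\psi_{jS}=\log h+V_1+V_2$, where
$$V_1(y)=\sum_{l\in S\cup\{j\}}\log(1+e^{-y_l/h}),\qquad V_2(y)=\sum_{l\notin S}\log(1+e^{y_l/h}).$$
The first sum has at most $k$ terms, and $0\le d_l/h\le8/k$. Hence $-8\le\partial_dV_1\le0\le\partial_dV_2$. Using $\sigma'(r)\le\min\{\sigma(r),\sigma(-r)\}$ and $|(\log\sigma')'|\le1$, we obtain
$$\partial_dV\ge-8,\qquad\nabla^2V[d,d]\le8(\partial_dV+16),\qquad0\preceq\nabla^2V(y+d)\preceq e^8\nabla^2V(y).\tag{31}$$

Let $U=-\log f$ and $B=(\tau R)^{1/2}$. Let $\pi$ be the probability measure proportional to $e^{-V(w+B\xi)-|\xi|^2/2}\,d\xi$. Then
$$\partial_aU=\mathbb E_\pi\partial_aV,\qquad\nabla^2U[a,a]=\mathbb E_\pi\nabla^2V[a,a]-\operatorname{Var}_\pi(\partial_aV).\tag{32}$$
Let $\mathcal L\chi=\Delta\chi-(\xi+B\nabla V)\cdot\nabla\chi$ be the diffusion generator of $\pi$. The functions $\mathcal L\chi$, for smooth compactly supported $\chi$, are dense in the mean-zero subspace of $L^2(\pi)$ [17]. Integration by parts therefore gives
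$$\operatorname{Var}_\pi(\partial_aV)=\sup_\chi\mathbb E_\pi\bigl[2\nabla^2V[a,B\nabla\chi]-(\mathcal L\chi)^2\bigr].$$
Bochner's identity reads
$$\mathbb E_\pi(\mathcal L\chi)^2=\mathbb E_\pi\bigl[\|\nabla^2\chi\|_{\mathrm{HS}}^2+|\nabla\chi|^2+\nabla^2V[B\nabla\chi,B\nabla\chi]\bigr].$$
Combining these with (32), we get
$$f(w)\nabla^2U(w)[a,a]=\inf_\chi\mathbb E\Bigl[e^{-V}\bigl(\nabla^2V[a-B\nabla\chi,a-B\nabla\chi]+|\nabla\chi|^2+\|\nabla^2\chi\|_{\mathrm{HS}}^2\bigr)\Bigr],$$
where $\xi$ is standard Gaussian and $V$ is evaluated at $w+B\xi$. In particular $U$ is convex. By (31), replacing $w$ with $w_r=w+rd$, for $0\le r\le1$, multiplies the integrand by at most $e^{16}$. Thus
$$f(w_r)\le Cf(w),\qquad f(w_r)\nabla^2U(w_r)\preceq Cf(w)\nabla^2U(w).\tag{33}$$

It remains to control the gradient. Put $H(r)=U(w_r)+16r$. By (31) and (32), $H'\ge8$ and $H''\le8H'$, so $\sqrt{H''}\le H'$. Cauchy–Schwarz for the form $\nabla^2U(w_r)$, together with (33), gives
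$$\sqrt{f(w_1)}\,\bigl|\partial_aU(w_1)-\partial_aU(w)\bigr|\le C\sqrt{f(w)\nabla^2U(w)[a,a]}\int_0^1e^{(H(r)-H(1))/2}H'(r)\,dr.$$
The integral is at most $2$. Hence
$$f(w_1)\bigl(\partial_aU(w_1)+\lambda_ja_j\bigr)^2\le Cf(w)\Bigl[\bigl(\partial_aU(w)+\lambda_ja_j\bigr)^2+\nabla^2U(w)[a,a]\Bigr].$$
Adding the second inequality of (33) proves the lemma. ∎

## References

[1] S. Ghasvarianjahromi, J. Barr, Y. Yakimenka, and J. Kliewer, "Context-aware search and retrieval under token erasure," arXiv:2604.18424, 2026.

[2] S. Ghasvarianjahromi, Y. Yakimenka, and J. Kliewer, "Context-aware search and retrieval over erasure channels," in *Proc. IEEE Inf. Theory Workshop*, 2025, pp. 821–826.

[3] X. Fang, Y. Koike, S.-H. Liu, and Y.-K. Zhao, "High-dimensional central limit theorems by Stein's method in the degenerate case," arXiv:2305.17365, 2023.

[4] Z. Gao and W. Zhang, "Cubic-root Gaussian approximation under unrestricted covariance," arXiv:2608.30221, 2026.

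[5] P. M. Aronow and P. Lopatto, "Optimal central limit theorem for bounded random variables in high dimensions," arXiv:2609.07067, 2026.

[6] M. E. Lopes and R. Masini, "High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance," arXiv:2611.17923, 2026.

[7] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike, "Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions," arXiv:2611.21474, 2026.

[8] V. Chernozhukov and D. Chetverikov, "High-dimensional moderate deviations and Gaussian bootstrap over rectangles," arXiv:2612.11551, 2026.

[9] D. Kozbur, "Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing," arXiv preprint, 2021.

[10] Y. Ding et al., "Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics," arXiv preprint, 2025.

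[11] R. Lugannani and S. Rice, "Saddle point approximation for the distribution of the sum of independent random variables," *Adv. Appl. Probab.*, vol. 12, pp. 475–490, 1980.

[12] J. E. Kolassa, "Multivariate saddlepoint tail probability approximations," *Ann. Statist.*, vol. 31, pp. 274–286, 2003.

[13] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

[14] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003, pp. 169–187.

[15] K. Ball, F. Barthe, and A. Naor, "Entropy jumps in the presence of a spectral gap," *Duke Math. J.*, vol. 119, pp. 41–63, 2003.

[16] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

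[17] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, pp. 410–427, 2004.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.
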